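# The Price of Direction in Exact Diffusion for Min-Max Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion strategies are valued because their stability does not depend on the network, and exact strategies because they remove the bias caused by heterogeneous agents. We determine what it costs to have both properties for min-max problems over directed networks. We consider all linear recursions with constant coefficients. This class contains exact diffusion, gradient tracking, and their optimistic, extragradient, alternating and two-time-scale versions. For strongly convex minimization, one transmitted vector per iteration suffices on every network. For min-max problems, no recursion of any finite size works on all directed rings, even for quadratic games with arbitrarily weak coupling. More precisely, for a fixed condition number, each agent must store and transmit $\Theta(1+S)$ vectors, where the sector constant $S$ measures how far the network is from being reversible. For recursions that query one gradient per iteration and treat the two players alike, the cost over all $K$-agent networks is $\Theta(K)$. The upper bounds are attained by Multi-Speed Exact Diffusion (MS-ED), which converges linearly with the step size of a single agent.

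## I. Introduction

Generative adversarial training, robust learning and policy evaluation all lead to problems of the form
$$\min_{x\in\mathbb R^{M_1}}\max_{y\in\mathbb R^{M_2}}J(x,y).\tag{1}$$
Their descent-ascent fields rotate, unlike gradient fields. When the data are spread over a directed network, information also circulates around the cycles of the graph. This work is about the interaction between the two rotations.

Let $K$ agents communicate through a primitive left-stochastic matrix $A=[a_{\ell k}]$ with Perron vector $p$, so that $\mathbb 1^\top A=\mathbb 1^\top$, $Ap=p$ and $\mathbb 1^\top p=1$. They seek the saddle point $z^\star=(x^\star,y^\star)$ of
$$J(x,y)=\sum_{k=1}^Kp_kJ_k(x,y),\tag{2}$$
where agent $k$ can only sample the gradient of $J_k$.

Cai, Alghunaim and Sayed [1] introduced an optimistic diffusion method, DSS-OG, for (2). They assume bounded disagreement between the local gradients, and leave its removal through exact diffusion or gradient tracking to future work. Their step sizes also depend on the network. In contrast, a basic property of diffusion for least-mean-squares estimation is that individually stable agents remain stable under every combination matrix [2]. Two questions follow.

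**Q1:** *Can an exact min-max strategy be stable for every left-stochastic matrix, with one tuning?*

**Q2:** *If not, which feature of the network is responsible, and what does it cost to overcome it?*

### A. Related works

EXTRA [3], gradient tracking [4] and exact diffusion [5] remove the heterogeneity bias in minimization. On undirected networks, exact methods admit network-independent step sizes for minimization [6] and for convex-concave problems [7], and optimal rates for monotone problems are known [8].

Less is known for directed networks. Exact diffusion requires a locally balanced matrix, and [5] gives divergent examples without this condition. The work [9] shows that a particular primal-dual flow can fail on digraphs, and repairs it with a network-dependent gain. Related flows appear in [10]. The tracking method of [11] solves saddle-point problems on digraphs with network-dependent step sizes. Recent works treat time-varying digraphs with several communication rounds per gradient [12], and study how gradient tracking depends on the spectrum of $A$ [13]. These results concern specific algorithms.

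Treating distributed algorithms as linear systems follows [14]. The closest impossibility results come from control, where fixed higher-order consensus protocols lose stability in growing networks, including directed rings [15]. To our knowledge, no earlier result rules out all linear recursions of arbitrary size, or separates minimization from min-max problems in this way.

| Work | Problem | Network | Exact | Network-free step size | Vectors sent |
|---|---|---|---|---|---|
| Diffusion [2] | min | L-S | no | yes | $O(1)$ |
| NIDS [6] | min | undirected | yes | yes | $O(1)$ |
| [7] | min-max | undirected | yes | yes | $O(1)$ |
| DSS-OG [1] | min-max | L-S | no | no | $O(1)$ |
| [11] | min-max | directed | yes | no | $O(1)$ |
| **MS-ED (this work)** | min-max | L-S | yes | yes | $O(1+S)$ |
| **Any linear rule (this work)** | min-max | L-S | yes | yes | $\Omega(1+S)$ |

**Table I.** L-S: left stochastic. $S$: sector constant, defined in (4). The condition number is treated as fixed.

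### B. Main Contributions

- We answer Q1 in the negative for every linear rule with constant coefficients. The hard games are smooth and strongly concave in $y$, so the result also applies to the nonconvex-PL class of [1].
- We answer Q2 with matching bounds. The obstruction is the sector constant $S$, and its cost is $\Theta(1+S)$ stored and transmitted vectors. Smaller step sizes, momentum, or more communication rounds cannot replace this memory.
- We introduce MS-ED. It runs several copies of the exact diffusion correction, each moving through the network at a different speed. Its step size and its noise floor do not depend on the network.

*Notations.* Bold letters denote random iterates, and $\mathrm j$ is the imaginary unit. We write $z=(x,y)$, $F_k=(\nabla_xJ_k,-\nabla_yJ_k)$ and $\mathcal L=I-A^\top$. Network vectors carry the inner product $\langle h,h'\rangle_p=\sum_kp_kh_k^*h'_k$. The subspace $\mathcal H_0=\{h:\sum_kp_kh_k=0\}$ is orthogonal to the constant vectors and invariant under $\mathcal L$.

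## II. Algorithm Description

### A. Linear rules

In a *linear rule*, each agent stores finitely many primal vectors in $\mathbb R^{M_1}$ and dual vectors in $\mathbb R^{M_2}$, all initially zero. In each iteration, all agents execute the same finite list of instructions, which are of three kinds:

1. *Local step:* overwrite a stored vector with a fixed real linear combination of the stored vectors of its type.
2. *Combination:* replace a stored vector $h_k$ with $\sum_\ell a_{\ell k}h_\ell$. This transmits one vector.
3. *Query:* evaluate $F_k$ at a stored pair $(x,y)$ and store the result.

The list may be designed for a class of problems and networks. It may not depend on the particular member of the class, or on the dimensions. Primal and dual coefficients may differ. Periodic schedules, such as local updates or repeated communication, are included by calling one period an iteration.

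A rule is *simple* if it makes one query per iteration and applies the same instructions to primal and dual vectors.

A rule *solves* a problem on a network if it has two properties:

- *Exactness:* with exact gradients, all query points converge to $z^\star$.
- *Stability:* when independent standard Gaussian noise is added to every query result, the query points stay bounded in mean square.

### B. Multi-speed exact diffusion

Exact diffusion passes the increments of the locally adapted iterate through a dynamic averaging recursion [5], [16]. On a directed network this recursion carries weakly damped waves, and a game can amplify them. We weaken the resonance by averaging $n$ such recursions with different speeds $v_b$.

> **Algorithm 1: Multi-Speed Exact Diffusion (MS-ED)**
>
> **Initialize:** $\boldsymbol z_{k,-1}=\boldsymbol\phi_{k,-1}=\boldsymbol\psi^b_{k,-1}=0$.
>
> **For** $i=0,1,\dots$ and each agent $k$:
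>
> *Adaptation, with one stochastic gradient:*
> $$\boldsymbol\phi_{k,i}=\boldsymbol z_{k,i-1}-\mu\widehat F_k(\boldsymbol z_{k,i-1})$$
> *Combination and correction, for $b=1,\dots,n$:*
> $$\boldsymbol\psi^b_{k,i}=\Big(1-\frac{v_b}2\Big)\boldsymbol\psi^b_{k,i-1}+\frac{v_b}2\sum_\ell a_{\ell k}\boldsymbol\psi^b_{\ell,i-1}+\boldsymbol\phi_{k,i}-\boldsymbol\phi_{k,i-1}$$
> *Output:*
> $$\boldsymbol z_{k,i}=\sum_{b=1}^nw_b\boldsymbol\psi^b_{k,i}$$

This is a simple linear rule. Its constants depend on two numbers, $\eta\in(0,1]$ and $S\ge0$. Set
$$\theta=\frac\eta{32},\qquad \mathcal T=\{\theta,2\theta,4\theta,\dots\}\cap(0,1],\qquad m=\Big\lceil40\sqrt{1+S^2}\,\ln\frac{100}\eta\Big\rceil,\qquad n=m|\mathcal T|.$$
The function $\Phi(t)=\arctan t+m\sum_{\tau\in\mathcal T}\arctan(t/\tau)$ increases from $0$ to $(n+1)\pi/2$ on $[0,\infty)$. Let $t_b$ solve $\Phi(t_b)=b\pi/2$, and take
$$v_b=\frac{\theta^2(1+t_b^2)}{\theta^2+t_b^2},\qquad w_b=\frac{2(1+\theta)^2t_b^2}{(1+t_b^2)^2(\theta^2+t_b^2)\Phi'(t_b)}.\tag{3}$$
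The numerical constants have not been optimized.

## III. Convergence Analysis

### A. Assumptions

**Assumption 1 (Network).** The matrix $A$ is left stochastic and primitive, and $K\ge2$.

Its *gap* and *sector constant* are
$$\gamma=\min_h\frac{\operatorname{Re}\langle h,\mathcal Lh\rangle_p}{\|h\|_p^2},\qquad S(A)=\max_h\frac{|\operatorname{Im}\langle h,\mathcal Lh\rangle_p|}{\operatorname{Re}\langle h,\mathcal Lh\rangle_p},\tag{4}$$
where $h$ ranges over the nonzero complex vectors of $\mathcal H_0$. The sector constant is standard in the theory of nonreversible Markov chains [17]. It vanishes exactly when $A$ is locally balanced, that is, $p_ka_{\ell k}=p_\ell a_{k\ell}$. It never exceeds $\cot(\pi/K)$ (Lemma 3). This value is attained by the *one-way ring*, in which each agent gives weight $1/2$ to itself and $1/2$ to its successor.

**Assumption 2 (Risks).** Each $J_k$ is $\nu$-strongly convex in $x$ and $\nu$-strongly concave in $y$, and $F_k$ is $L_f$-Lipschitz. We write $\kappa=L_f/\nu$.

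**Assumption 3 (Noise).** Conditioned on the past, $\widehat F_k$ is unbiased and has variance at most $\sigma^2$.

The lower bounds use only the family $\mathcal G_c$ of quadratic games
$$J_k(x,y)=\tfrac12\|x-\bar x_k\|^2-\tfrac12\|y-\bar y_k\|^2+x^\top C_ky,\qquad\|C_k\|\le c.\tag{5}$$
These satisfy Assumption 2 with $\nu=1$ and $L_f=\sqrt{1+c^2}$. When all $C_k=0$, the task is just to average the $\bar x_k$ and the $\bar y_k$.

### B. Main Results

**Theorem 1.** *Let $0<c\le1$.*

*(a) No linear rule solves all games in $\mathcal G_c$ on all one-way rings.*

*(b) Suppose a linear rule solves all games in $\mathcal G_c$ for all primitive doubly stochastic matrices with $S(A)\le S$. Then each agent stores at least $cS/8$ vectors and transmits at least $cS/8$ vectors per iteration.*

See Appendix C for the proof.

The proof also describes the failure in (a). Any rule that solves plain averaging on all one-way rings is exponentially unstable, on every sufficiently long ring, for some game in $\mathcal G_c$. In that game all agents have the same saddle point.

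For simple rules, the obstruction already occurs with two scalar variables and a prescribed number of agents.

**Theorem 2.** *Let $c>0$ and $K\ge5$. Consider the games in $\mathcal G_c$ with $M_1=M_2=1$ and $C_1=\dots=C_K$. Suppose a simple rule solves them for all primitive doubly stochastic $K\times K$ matrices. Then each agent stores, and transmits per iteration, at least $(K/\pi)\arctan c$ vectors of each type.*

See Appendix D for the proof.

Both bounds have the correct order. Define
$$e_i=\mathbb E\sum_kp_k\|\boldsymbol z_{k,i}-z^\star\|^2,\qquad G_\star^2=\sum_kp_k\|F_k(z^\star)\|^2.$$

**Theorem 3.** *Under Assumptions 1–3, run MS-ED with $0<\mu\le\nu/L_f^2$, $\eta=\mu\nu$ and any $S\ge S(A)$. Let*
$$\rho=1-\frac{\theta^2\gamma}8,\qquad E_0=\frac{3e_{-1}}\eta+\frac{18G_\star^2}{\nu^2(1-\rho^2)}.$$
*Then, for every $T\ge0$,*
$$\sum_{i=0}^T\rho^{-2i}e_i\le E_0+\frac{3\mu\sigma^2}\nu\sum_{i=0}^T\rho^{-2i}.\tag{6}$$
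*In particular, the sequence $e_i$ is bounded, and its average with weights $\rho^{-2i}$ is at most $E_0\rho^{2T}+3\mu\sigma^2/\nu$. If $\sigma=0$, then $e_T\le E_0\rho^{2T}$.*

See Appendix E for the proof.

The agents do not need to know $\gamma$ or $p$, and heterogeneity enters only the transient. For $\mu=\nu/L_f^2$, MS-ED uses
$$n=O\big((1+S)\log^2(2\kappa)\big)\tag{7}$$
speeds. The choice $S=\cot(\pi/K)$ covers every network with at most $K$ agents.

Now fix $\kappa>1$ and take $c=\min\{1,\sqrt{\kappa^2-1}\}$. Theorems 1–3 show that the optimal number of stored and transmitted vectors is $\Theta(1+S)$ over the networks with $S(A)\le S$. For simple rules over all $K$-agent networks, it is $\Theta(K)$.

### C. Comparison between minimization and min-max problems

This cost does not arise in minimization. Consider a discrete version of the proportional-integral dynamics of [10], started at zero:
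$$\boldsymbol x_{k,i}=\boldsymbol x_{k,i-1}-\mu\big(\widehat{\nabla J}_k(\boldsymbol x_{k,i-1})-\boldsymbol u_{k,i-1}\big),\qquad\boldsymbol u_i=\boldsymbol u_{i-1}-\beta\mathcal L\boldsymbol x_{i-1}.\tag{8}$$

**Proposition 1.** *Let Assumptions 1–3 hold with no dual variable. With $\mu=1/L_f$ and $\beta=\nu^2/(8L_f)$, recursion (8) is mean-square stable on every network, and it converges linearly to the minimizer when $\sigma=0$.*

See Appendix F for the proof.

The proof of Theorem 2 explains the difference.

- An exact rule has slow modes, which store the corrections for heterogeneity. Exactness forces the product of their speeds to be inversely proportional to the Jacobian eigenvalue of the problem.
- In minimization this eigenvalue is positive. In a game it has a nonzero argument, which must be shared among the slow modes.
- To be stable on all $K$-agent networks, each mode can take an angle of at most $\pi/K$. A game therefore needs $\Omega(K)$ modes.

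## IV. Examples

We give two closed-form examples and report no simulations. Let every agent hold $J_k=\frac12x^2-\frac12y^2-cxy$. With $z=x+\mathrm jy$, this gives $F_k(z)=(1+\mathrm jc)z$.

### A. The minimization recursion applied to a game

Apply (8) to $z$ and $F_k$. On an eigenvector of $\mathcal L$ with eigenvalue $\lambda$, solutions grow as $(1+s)^i$, where
$$s\big(s+\mu(1+\mathrm jc)\big)+\mu\beta\lambda=0.$$
One root is $s=-\beta\lambda/(1+\mathrm jc)+O(|\lambda|^2)$. The one-way ring has the eigenvalue $\lambda=-\mathrm j\pi/K+O(K^{-2})$, for which
$$|1+s|=1+\frac{\pi\beta c}{(1+c^2)K}+O(K^{-2}).$$
For any $\mu,\beta,c>0$, long rings are unstable.

### B. Optimistic diffusion

DSS-OG is not exact, so Theorem 1 does not address its stability. It can nevertheless be destabilized by the same interaction. With equal step sizes, its growth factors $\zeta$ on an eigenvalue $a$ of $A^\top$ satisfy
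$$\zeta^2=a\big[\zeta-\mu(1+\mathrm jc)(2\zeta-1)\big].$$
The dominant root has modulus $1-\mu+O(\mu^2)$ at $a=1$. At $a=e^{\mathrm j\pi/3}$ its modulus is $1+\mu(\sqrt3c-3)/2+O(\mu^2)$. Thus, for $c>\sqrt3$ and every small $\mu$, each agent converges on its own, while six agents on a directed cycle with small enough self-weights are unstable. This is consistent with [1], where the step sizes depend on $A$.

## V. Conclusion

For linear rules, being exact and stable with one tuning costs $\Theta(1)$ vectors in minimization and $\Theta(1+S)$ vectors in min-max problems. In particular, no fixed extension of exact diffusion or gradient tracking solves min-max problems on all directed networks.

The results have three limits. The lower bounds do not cover rules that adapt their coefficients, vary them aperiodically, or use knowledge of the gap. The upper bound requires Assumption 2. We also do not claim that the dependence of (6) and (7) on $\kappa$ is optimal.

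## Appendix A: Basic Lemmas

We use two published facts about an operator $M$ on a finite-dimensional Hilbert space.

**Lemma 1 (von Neumann [18]).** *If $\|M\|\le r$ and $f$ is holomorphic near the disc $|\zeta|\le r$, then $\|f(M)\|\le\max_{|\zeta|\le r}|f(\zeta)|$.*

**Lemma 2 (Crouzeix–Palencia [19]).** *If $f$ is holomorphic near the numerical range $W=\{\langle h,Mh\rangle:\|h\|=1\}$, then $\|f(M)\|\le(1+\sqrt2)\max_W|f|$.*

## Appendix B: Key Lemmas

The lemmas of this appendix are proved in Appendices G–J.

**Lemma 3.** *Under Assumption 1, we have $0<\gamma\le2$, $S(A)\le\cot(\pi/K)$, and $\|\mathcal Lh\|_p^2\le2\operatorname{Re}\langle h,\mathcal Lh\rangle_p$. For $v\in[0,1]$, the norm of $I-v\mathcal L/2$ on $\mathcal H_0$ is at most $1-v\gamma/4$.*

A *transfer matrix* is a function
$$N(s,\lambda)=D(\lambda)+C(\lambda)\big((1+s)I-M(\lambda)\big)^{-1}B(\lambda),\tag{9}$$
where $B,C,D,M$ are polynomial matrices. It is *stable at* $\lambda$ if $N(\cdot,\lambda)$ has no pole in $|1+s|\ge1$. Let $g(s,\lambda)$ be the least common denominator of its entries, and define the open sectors
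$$\Lambda_\varepsilon=\{\lambda\ne0:|\arg\lambda|<\tfrac\pi2-\varepsilon\},\qquad\Omega_\varepsilon=\{\omega\ne0:-\pi+\varepsilon<\arg\omega<-\varepsilon\}.$$
The next lemma is a sector version of a known property of stable polynomials in two variables; see [20].

**Lemma 4.** *Let $0<\varepsilon<\pi/4$. Suppose $N$ is stable either*

*(i) at all sufficiently small $\lambda\in\Lambda_\varepsilon$, or*

*(ii) at $(1-\chi)/2$ for every root of unity $\chi$.*

*Then the lowest-degree homogeneous part of $g$ is a nonzero multiple of*
$$\prod_{e=1}^d(\lambda-\omega_es),\qquad\omega_e\ne0,\quad|\arg(-\omega_e)|\le\varepsilon,\tag{10}$$
*for some $d\ge0$. In case (ii), $g$ has no zero with $\operatorname{Re}s>0$ and $|\lambda-\frac12|\le\frac12$.*

The following lemma is the main step of the lower bound. It says that, when there are few slow modes, averaging over network frequencies can act as a large imaginary gain.

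**Lemma 5.** *Let $0<c\le1$, $d\ge1$ and $d\varepsilon\le c/8$, and let the $\omega_e$ be as in (10). Define*
$$V=\Big\{\frac{\varphi(\omega)}{\prod_e(\omega-\omega_e)}:\varphi\text{ a complex polynomial of degree less than }d\Big\},$$
*and let $\delta_\omega\in V^*$ denote evaluation at $\omega$. Then $(\mathrm j/c)\delta_0$ lies in the interior of the convex hull of $\{\delta_\omega:\omega\in\Omega_\varepsilon\}$.*

The last lemma concerns the constants (3). Define
$$G(v)=\sum_{b=1}^n\frac{w_bv}{v-v_b}.$$

**Lemma 6.** *We have $v_b\in(\theta^2,1)$, $w_b>0$ and $\sum_bw_b=1$. There is a holomorphic function $G_\infty$ on $\mathbb C\setminus[\theta^2,1]$ with $|G_\infty|\le1+2\eta/31$, such that $|G(v)-G_\infty(v)|\le\eta/45$ whenever*
$$|v-v'|\ge\frac{v'}{4\sqrt{1+S^2}}\quad\text{for all }v'\in[\theta^2,1].\tag{11}$$

## Appendix C: Proof of Theorem 1

Rules act coordinatewise with real coefficients. We may therefore identify $\mathbb R^{2M}$ with $\mathbb C^M$ and use complex signals.

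We first prove (b). A rule that solves averaging stores and transmits at least one vector, so we may assume $cS>8$. Put $\varepsilon=\operatorname{arccot}S\le1/S$. Suppose, for a contradiction, that the rule stores fewer than $cS/8$ vectors or transmits fewer than $cS/8$ vectors.

*Step 1: networks.* Fix an integer $K_0\ge\pi/\varepsilon$. On the cycle $\mathbb Z_{K_0}$, give small weights $a_+,a_->0$ to the two neighbors and the remaining weight to the agent itself. The character $e^{2\pi\mathrm jk/K_0}$ is an eigenvector of $\mathcal L$, with eigenvalue
$$a_+(1-e^{2\pi\mathrm j/K_0})+a_-(1-e^{-2\pi\mathrm j/K_0}).\tag{12}$$
Every small $\lambda\in\Lambda_\varepsilon$ has this form. At a general frequency $\vartheta\in(0,2\pi)$, the ratio $|\operatorname{Im}\lambda|/\operatorname{Re}\lambda$ equals $|\cot(\vartheta/2)|\,|a_+-a_-|/(a_++a_-)$. Among the frequencies of the cycle it is largest at $2\pi/K_0$, so all nonzero eigenvalues lie in $\Lambda_\varepsilon$.

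Now take a Cartesian product of such cycles. Its matrix $\mathcal L$ is normal, and its eigenvalues are sums of eigenvalues of the factors. Hence any given number of sufficiently small $\lambda_b\in\Lambda_\varepsilon$ occur together as eigenvalues for one primitive doubly stochastic matrix with $S(A)\le S$. The corresponding eigenvectors satisfy $|\chi_b(k)|=1$.

*Step 2: the averaging problem.* Let $C_k=0$, so that primal and dual vectors evolve separately. Suppose there are $r$ queries per iteration. Regard each primal query result as the query point minus an input.

On an eigenvector of $\mathcal L$, a combination multiplies one stored vector by $1-\lambda$. The map from the $r$ inputs to the $r$ primal query points therefore has an $r\times r$ transfer matrix $N$ of the form (9).

Stability of the rule makes its impulse responses square summable. Hence $N$ is stable at $0$ and at all small $\lambda\in\Lambda_\varepsilon$. The offsets $\bar x_k$ act as constant inputs common to all queries, so exactness gives
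$$\lim_{s\to0}N(s,0)\mathbb 1=\mathbb 1,\qquad N(0,\lambda)\mathbb 1=0.\tag{13}$$
The second equation holds for infinitely many $\lambda$, and hence as a rational identity.

Apply Lemma 4. The denominator $g$ divides $\det((1+s)I-M(\lambda))$. The degree of this determinant in $s$ is the number of stored primal vectors.

Its degree in $\lambda$ is at most the number of primal combinations. Indeed, give each combination its own variable. Then $M$ depends on each variable through a term of rank at most one, so the determinant is affine in each.

Since (10) contains both $s^d$ and $\lambda^d$, we obtain
$$d\le\min\{\text{primal vectors stored},\ \text{primal vectors transmitted}\}.\tag{14}$$
Thus $d\varepsilon\le c/8$.

*Step 3: separating the slow modes.* Choose $r_0>0$ so that $g(0,\lambda)\ne0$ for $0<|\lambda|\le r_0$. By (10), for small $s\ne0$ the polynomial $g(s,\cdot)$ has exactly $d$ roots in this disc. They have the form $s\omega_e(s)$, with $\omega_e(s)\to\omega_e$. The function
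$$R(s,\lambda)=\frac1{2\pi\mathrm j}\oint_{|\lambda'|=r_0}\frac{N(s,\lambda')}{\lambda'-\lambda}\,d\lambda'$$
is holomorphic near $(0,0)$, and $N-R$ is the sum of the principal parts of $N(s,\cdot)$ at those roots. So the entries of $\omega\mapsto(N-R)(s,s\omega)$ belong to the space $V_s$ defined like $V$, with $\omega_e(s)$ in place of $\omega_e$.

Let $R_0=R(0,0)$ and $P=\lim_{s\to0}N(s,0)-R_0$. The limit exists because $N$ is stable at $0$. By (13),
$$R_0\mathbb 1=0,\qquad P\mathbb 1=\mathbb 1.\tag{15}$$
In particular, $d\ge1$.

*Step 4: producing an imaginary gain.* By Lemma 5, there are finitely many points $\hat\omega_b\in\Omega_\varepsilon$ such that $(\mathrm j/c)\delta_0$ is interior to the convex hull of the $\delta_{\hat\omega_b}$. The real-linear map
$$q\mapsto\Big(\sum_bq_b,\ \sum_bq_b\delta_{\hat\omega_b}\Big)$$
is then onto $\mathbb R\times V^*$, and $(1,(\mathrm j/c)\delta_0)$ has a preimage with positive entries.

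In the basis of $V_s$ with numerators $1,\omega,\dots,\omega^{d-1}$, all these evaluations are continuous in $s$. We can therefore choose positive weights $q_b(s,\zeta)$, continuous near $(0,\mathrm j/c)$, such that
$$\sum_bq_b=1,\qquad\sum_bq_bf(\hat\omega_b)=\zeta f(0)\quad\text{for all }f\in V_s.$$
Apply this identity to the entries of $N-R$. As $s\to0$, uniformly for $\zeta$ near $\mathrm j/c$,
$$X(s,\zeta):=\sum_bq_b(s,\zeta)N(s,s\hat\omega_b)\longrightarrow\zeta P+R_0.\tag{16}$$

Repeat Steps 2–4 for the dual vectors, with $\zeta=\mathrm j/c$, and denote the resulting objects by primes. This gives
$$Y(s):=\sum_bq'_b(s)N'(s,s\hat\omega'_b)\longrightarrow Y_0,\qquad Y_0\mathbb 1=(\mathrm j/c)\mathbb 1.$$

For $0<c_1\le c$, consider the polynomial
$$\zeta\mapsto\det\big(I+c_1^2Y_0(\zeta P+R_0)\big).$$
By (15), it vanishes at $\zeta_1=\mathrm jc/c_1^2$. It is identically zero for at most finitely many $c_1$, because it is polynomial in $c_1$ and equals $1$ at $c_1=0$. Choose any other $c_1$ close enough to $c$. The polynomial then has positive winding number on a small circle around $\zeta_1$.

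Take $s$ small, with $\arg s$ slightly less than $\pi/2$. Then $\operatorname{Re}s>0$, and the numbers $\lambda_b=s\hat\omega_b$ and $\lambda'_b=s\hat\omega'_b$ are small elements of $\Lambda_\varepsilon$. By (16), the winding number persists. Hence, for some $\zeta$ inside the circle,
$$\det\big(I+c_1^2Y(s)X(s,\zeta)\big)=0.\tag{17}$$
Fix this value of $s$, call it $s_0$, and fix the corresponding weights and eigenvalues.

*Step 5: the unstable game.* Take a network from Step 1 having all the $\lambda_b$ and $\lambda'_b$ as eigenvalues. Define the unit vectors
$$\alpha_k=\big(\sqrt{q_b}\,\chi_b(k)\big)_b,\qquad\beta_k=\big(\sqrt{q'_b}\,\chi'_b(k)\big)_b,$$
and the risks
$$J_k(x,y)=\tfrac12\|x\|^2-\tfrac12\|y\|^2+c_1\operatorname{Re}(x^*\alpha_k\beta_k^*y).$$
This game belongs to $\mathcal G_c$, and
$$F_k(x,y)=(x+c_1\alpha_k\beta_k^*y,\ \ y-c_1\beta_k\alpha_k^*x).$$
It is thus the averaging problem with the coupling terms fed back as inputs.

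Suppose the primal input of agent $k$ is $\alpha_k$ times a signal common to all agents. Then $\alpha_k^*x$ is also common to all agents. It is obtained from that signal through the transfer matrix $\mathcal X(s)=\sum_bq_bN(s,\lambda_b)$. The dual side has the analogous matrix $\mathcal Y(s)$. Neither matrix has a pole at $s_0$.

The coupling preserves signals of this form. The transfer matrix from gradient errors along $\alpha_k$ to $\alpha_k^*x$ is therefore
$$\mathcal Z=\mathcal X(I+c_1^2\mathcal Y\mathcal X)^{-1}.$$
The inverse exists as a rational matrix, since each query point depends only on earlier query results.

If $\mathcal Z$ had no pole at $s_0$, then neither would
$$(I+c_1^2\mathcal Y\mathcal X)^{-1}=I-c_1^2\mathcal Y\mathcal Z,$$
which contradicts (17). Since $|1+s_0|>1$, gradient errors are amplified exponentially. The rule is not stable on this game, which proves (b).

*Step 6: one-way rings.* For (a), suppose a rule solves averaging on all one-way rings. The eigenvalues of $\mathcal L$ on these rings are $(1-\chi)/2$ with $\chi^K=1$. So (13) holds, and case (ii) of Lemma 4 applies for every small $\varepsilon$. Choose $\varepsilon$ with $d\varepsilon,d'\varepsilon\le c/8$.

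Follow Steps 3 and 4 to fix an $s_0$ for which the winding number is positive. If $s_0$ is small enough, all $\lambda_b$ and $\lambda'_b$ lie in the open disc $|\lambda-\frac12|<\frac12$.

By Lemma 4, $N(s_0,\cdot)$ and $N'(s_0,\cdot)$ are holomorphic on the closed disc. Their values at the $\lambda_b$ and $\lambda_b'$ are Poisson averages of their boundary values. Replace these averages by normalized Riemann sums over the $K$ eigenvalues of the ring.

This replaces $X$ and $Y$ by convex combinations over ring eigenvalues. The new weights are continuous in $\zeta$, and the error tends to zero uniformly in $\zeta$ as $K\to\infty$. For every large $K$, the winding number is still positive, so (17) has a solution. Step 5 then gives an unstable game on that ring. ∎

## Appendix D: Proof of Theorem 2

Take $\varepsilon=\pi/K$. By (12) with $K_0=K$, every small $\lambda\in\Lambda_\varepsilon$ occurs on an admissible $K$-agent network.

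For a simple rule, the transfer function of the averaging problem is a scalar $N=f/g$, which we write in lowest terms. It is the same for both players and satisfies (13). In particular, $f(0,\lambda)\equiv0$.

Let $C_k=c_1\in[-c,c]$. In the coordinate $z=x+\mathrm jy$, the field $F_k$ is $(1-\mathrm jc_1)z$ plus a constant. The transfer function for this game is therefore $f/g_{c_1}$, where
$$g_{c_1}=g-\mathrm jc_1f.$$
This fraction is also in lowest terms. By (13),
$$g_{c_1}(0,\lambda)=g(0,\lambda),\qquad\lim_{s\to0}\frac{g_{c_1}(s,0)}{g(s,0)}=1-\mathrm jc_1.$$

Apply Lemma 4 to $f/g_{c_1}$. The first identity shows that $d$ and the coefficient of $\lambda^d$ do not depend on $c_1$. The second compares the coefficients of $s^d$ and gives
$$\prod_{e=1}^d\big(-\omega_e(c_1)\big)=(1-\mathrm jc_1)\prod_{e=1}^d\big(-\omega_e(0)\big).\tag{18}$$

Divide (18) for $c_1=-c$ by (18) for $c_1=c$. The quotient has principal argument $2\arctan c$. By (10), it also has an argument of absolute value at most $2d\varepsilon$. Hence $d\ge(K/\pi)\arctan c$, and (14) completes the proof. ∎

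## Appendix E: Proof of Theorem 3

We use a small-gain argument, as in [4]. MS-ED maps the sequence $\boldsymbol\phi$ to the sequence $\boldsymbol z$ through a causal linear filter $\mathcal F$, with transfer function
$$\sum_bw_b\,s\Big(sI+\frac{v_b}2\mathcal L\Big)^{-1}.\tag{19}$$
On constant network vectors this is the identity. On $\mathcal H_0$, it is the function $\lambda\mapsto G(-2s/\lambda)$ evaluated at $\mathcal L$. By Lemma 3, it has no pole in $|1+s|\ge\rho$.

*Step 1: the gain.* Fix $s$ with $|1+s|=\rho$, and let $v'\in[\theta^2,1]$.

If $|1-\lambda/2|\le1-\gamma/4$, then $|1-v'\lambda/2|\le1-v'\gamma/4<\rho$, so $-2s/\lambda\ne v'$. Thus $G_\infty(-2s/\lambda)$ is holomorphic near this disc. By Lemmas 1, 3 and 6, its value at $\mathcal L|_{\mathcal H_0}$ has norm at most $1+2\eta/31$.

Next, let $\lambda$ lie in the numerical range of $\mathcal L|_{\mathcal H_0}$, which is contained in that disc. Then
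$$\operatorname{Re}\lambda\ge\gamma,\qquad|\lambda|^2\le2\operatorname{Re}\lambda,\qquad|\lambda|\le\sqrt{1+S^2}\operatorname{Re}\lambda.$$
Consequently $|1-v'\lambda/2|\le1-v'\operatorname{Re}\lambda/4$, and
$$\Big|\frac{2s}\lambda+v'\Big|\ge\frac2{|\lambda|}\Big(\frac{v'\operatorname{Re}\lambda}4-\frac{\theta^2\gamma}8\Big)\ge\frac{v'}{4\sqrt{1+S^2}}.$$
So (11) holds for $v=-2s/\lambda$. Applying Lemma 2 to $G-G_\infty$, we bound the norm of (19) by
$$1+\frac{2\eta}{31}+(1+\sqrt2)\frac\eta{45}\le1+\frac\eta8.$$
By Parseval's identity and causality, every sequence $h_i$ therefore satisfies
$$\sum_{i=0}^T\rho^{-2i}\|(\mathcal Fh)_i\|_p^2\le\Big(1+\frac\eta8\Big)^2\sum_{i=0}^T\rho^{-2i}\|h_i\|_p^2.\tag{20}$$

*Step 2: closing the loop.* Let $\phi_k^\star=z^\star-\mu F_k(z^\star)$ and $\widetilde{\boldsymbol\phi}_i=\boldsymbol\phi_i-\phi^\star$. By linearity,
$$\boldsymbol z_i-\mathbb 1\otimes z^\star=(\mathcal F\widetilde{\boldsymbol\phi})_i-\mu\sum_bw_b\Big(I-\frac{v_b}2\mathcal L\Big)^i\operatorname{col}\{F_k(z^\star)\}.$$
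The vector $\operatorname{col}\{F_k(z^\star)\}$ lies in $\mathcal H_0$. Since $1-\theta^2\gamma/4\le\rho^2$, the last term has norm at most $\mu G_\star\rho^{2i}$.

Each $F_k$ is $\nu$-strongly monotone, and $1-2\mu\nu+\mu^2L_f^2\le1-\eta$. Assumption 3 then gives
$$\mathbb E\|\widetilde{\boldsymbol\phi}_i\|_p^2\le(1-\eta)e_{i-1}+\mu^2\sigma^2.$$

Write $Z=\sum_{i=0}^T\rho^{-2i}e_i$ and $W=\sum_{i=0}^T\rho^{-2i}$. Use (20) together with $\|a+b\|^2\le(1+\eta/8)\|a\|^2+(9/\eta)\|b\|^2$ to obtain
$$Z\le\Big(1+\frac\eta8\Big)^3\big[e_{-1}+(1-\eta)\rho^{-2}Z+\mu^2\sigma^2W\big]+\frac{9\mu^2G_\star^2}{\eta(1-\rho^2)}.$$
Finally,
$$\rho^{-2}\le1+\frac\eta8,\qquad\Big(1+\frac\eta8\Big)^4(1-\eta)\le1-\frac\eta2,\qquad\Big(1+\frac\eta8\Big)^3\le\frac32.$$
Solving for $Z$ gives (6). The other claims follow from $\rho^{-2T}\le W\le\rho^{-2T}/(1-\rho^2)$. ∎

## Appendix F: Proof of Proposition 1

We drop the time index and mark the next iterate with $+$. Note that $\sum_kp_ku_k=0$ throughout. Define $\hat x_k$ by $\nabla J_k(\hat x_k)=u_k$, and put
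$$\tilde x=x-\hat x,\qquad E=\langle x,\mathcal Lx\rangle_p,\qquad D=\sum_kp_k\big[J_k^*(u_k)+J_k(x^\star)\big],$$
where $J_k^*$ is the convex conjugate. Lemma 3 gives $\|\mathcal Lx\|_p^2\le2E$.

Each $J_k^*$ is $(1/\nu)$-smooth, and $\langle\tilde x,\mathcal Lx\rangle_p\le E/4+2\|\tilde x\|_p^2$. Therefore
$$D^+\le D-\beta\Big(\frac34-\frac\beta\nu\Big)E+2\beta\|\tilde x\|_p^2.$$
The gradient step contracts toward $\hat x_k$ by the factor $1-1/\kappa$, while $\|\hat x^+-\hat x\|_p\le\beta\|\mathcal Lx\|_p/\nu$. Hence
$$\mathbb E\|\tilde x^+\|_p^2\le\Big(1-\frac1\kappa\Big)\|\tilde x\|_p^2+\frac{2\kappa\beta^2}{\nu^2}E+\mu^2\sigma^2.$$
For $U=D+3\beta\kappa\|\tilde x\|_p^2$, these bounds give
$$\mathbb EU^+\le U-\frac\beta2E-\beta\|\tilde x\|_p^2+3\beta\kappa\mu^2\sigma^2.$$

Replacing $x^\star$ by the centroid $\sum_kp_kx_k$ in the definition of $D$ can only increase it. Strong convexity and smoothness thus yield
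$$\frac\nu2\|\hat x-\mathbb 1\otimes x^\star\|_p^2\le D\le L_f\Big(\|\tilde x\|_p^2+\frac E\gamma\Big).$$
So $\mathbb EU$ contracts geometrically up to a term proportional to $\sigma^2$, and $U$ controls $\|x-\mathbb 1\otimes x^\star\|_p^2$. ∎

## Appendix G: Proof of Lemma 3

These facts are standard, and we include the argument for completeness. Jensen's inequality gives $\|A^\top h\|_p\le\|h\|_p$. This is equivalent to $\|\mathcal Lh\|_p^2\le2\operatorname{Re}\langle h,\mathcal Lh\rangle_p$, and it implies $\gamma\le2$. It also gives
$$\|(I-v\mathcal L/2)h\|_p^2\le\|h\|_p^2-\frac v2\operatorname{Re}\langle h,\mathcal Lh\rangle_p,$$
which proves the norm bound. Next,
$$\langle h,\mathcal Lh\rangle_p=\sum_{k,\ell}p_ka_{\ell k}\,h_k^*(h_k-h_\ell).$$
Its real part is $\frac12\sum_{k,\ell}p_ka_{\ell k}|h_k-h_\ell|^2$, so connectivity gives $\gamma>0$.

The weights $p_ka_{\ell k}$ form a circulation, and hence a positive combination of simple cycles. A cycle of length $K'\le K$ contributes the quadratic form of a normal matrix with eigenvalues $1-\chi$, where $\chi^{K'}=1$. All of these lie in the convex cone $|\operatorname{Im}\lambda|\le\cot(\pi/K)\operatorname{Re}\lambda$. ∎

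## Appendix H: Proof of Lemma 4

The polynomial $g$ divides $\det((1+s)I-M(\lambda))$, so we may take it monic in $s$. In particular, it is not divisible by $\lambda$.

Coprime polynomials in two variables have finitely many common zeros. Hence, for all but finitely many $\lambda$, every root of $g(\cdot,\lambda)$ is a pole of $N(\cdot,\lambda)$. It follows that $g$ is not divisible by $s$. By continuity, its roots satisfy $|1+s|\le1$ for all small $\lambda\in\Lambda_\varepsilon$ in case (i), and on the whole circle $|\lambda-\frac12|=\frac12$ in case (ii).

In case (ii), the power sums $\sum(1+s)^i$ over the roots are polynomials in $\lambda$. They are bounded on the circle uniformly in $i$, and hence also inside it. So the roots satisfy $|1+s|\le1$ on the whole disc. In both cases, $g$ has no zero near the origin in $\{\operatorname{Re}s>0\}\times\Lambda_\varepsilon$.

If $g(0,0)\ne0$, take $d=0$. Otherwise, the Newton polygon of $g$ joins the two coordinate axes. Consider one of its edges, with normal $(a,b)$ given by coprime positive integers. After normalization, $g(t^as,t^b\lambda)$ converges as $t\downarrow0$ to a monomial times a nonempty product of factors $\lambda^a-\omega s^b$ with $\omega\ne0$. By Hurwitz's theorem, this limit has no zero in $\{\operatorname{Re}s>0\}\times\Lambda_\varepsilon$.

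On that set, $\lambda^a/s^b$ takes every positive modulus and every argument of absolute value less than
$$a\Big(\frac\pi2-\varepsilon\Big)+b\,\frac\pi2.$$
This exceeds $\pi$ if $a+b\ge3$. Hence $a=b=1$ and $|\arg(-\omega)|\le\varepsilon$. The polygon therefore has a single edge, of slope $-1$, which is (10). ∎

## Appendix I: Proof of Lemma 5

By the separation theorem, it suffices to show that every nonzero $f\in V$ satisfies
$$\operatorname{Re}\big(\mathrm jf(0)\big)<cM,\qquad M:=\sup_{\Omega_\varepsilon}\operatorname{Re}f.\tag{21}$$
Since $f(\infty)=0$, we have $M\ge0$. We may assume $M<\infty$.

We first count arguments. Let $H$ be a rational function, finite at infinity, with $\operatorname{Re}H>0$ on $\Omega_\varepsilon$. Suppose it has $d_1\le d$ poles, all among the $\omega_e$, and $d_2\le d_1$ nonzero finite zeros.

Follow the ray $\omega=-\mathrm jt$ from $t=\infty$ to $t=0$. For $\omega'\ne0$ off this ray, the argument of $\omega-\omega'$ changes by $\arg\omega'-\pi/2$, where $\arg\omega'\in(-\pi/2,3\pi/2)$. For a zero of $H$, which lies outside $\Omega_\varepsilon$, this change is at most $\pi/2+\varepsilon$. For a pole, it is at least $\pi/2-\varepsilon$. Hence
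$$\arg H(0)-\arg H(\infty)\le2d\varepsilon-(d_1-d_2)\frac\pi2.\tag{22}$$
Here both arguments are limits along the ray, and they lie in $[-\pi/2,\pi/2]$.

*Case $M=0$.* Take $H=-f$. Its real part is positive on $\Omega_\varepsilon$ by the open mapping theorem. The sector has opening $\pi-2\varepsilon>\pi/2$. So a zero of $H$ at $0$ or at $\infty$ must be simple, and the limiting argument along the ray must then lie in $[-\varepsilon,\varepsilon]$.

This applies at infinity, and it also gives $d_2<d_1$. By (22),
$$\arg H(0)\le\varepsilon+2d\varepsilon-\frac\pi2<-\varepsilon.$$
Therefore $H(0)\ne0$, and $\operatorname{Re}(\mathrm jf(0))=\operatorname{Im}H(0)<0$.

*Case $M>0$.* Take $H=1-f/M$, and write $H(0)=a+\mathrm jb$. Then (21) says that $b<c$, so we may assume $b>0$. By (22), $\arg H(0)\le c/4$. Thus $a>0$ and $b\le a\tan(c/4)$.

Applying (22) to $H-\mathrm j$ gives
$$\arg\big(a+\mathrm j(b-1)\big)\le\frac14-\frac\pi4<-\frac12.$$
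Hence $(1-b)/a>1/2$, so $a<2$. We conclude that $b<2\tan(c/4)<c$. ∎

## Appendix J: Proof of Lemma 6

The map
$$v(u)=\frac{\theta^2(1-u^2)}{\theta^2-u^2}$$
sends the half-plane $\operatorname{Re}u>0$ conformally onto the complement of $[\theta^2,1]$ in the Riemann sphere. Define
$$B_\tau(u)=\frac{\tau-u}{\tau+u},\qquad\Theta=\prod_{\tau\in\mathcal T}B_\tau^m,\qquad G_\infty(v(u))=\frac{B_1(u)}{B_1(\theta)}.$$
Then $|G_\infty|\le(1+\theta)/(1-\theta)\le1+2\eta/31$. Products such as $\Theta$, with geometrically spaced zeros, go back to Newman [21].

*Step 1: a formula for $G$.* We claim that
$$G(v(u))=\frac{B_1}{B_1(\theta)}\cdot\frac{1-\Theta^2}{1-B_1^2\Theta^2}.\tag{23}$$
Replacing $u$ by $-u$ inverts $B_1$ and $\Theta$, and leaves the right side unchanged. It is therefore a rational function of $v$. It vanishes at $v=0$, where $u=1$. It equals $1$ at $v=\infty$, where $u=\theta$.

Its poles can only lie on the imaginary $u$-axis, where $B_1^2\Theta^2=e^{-4\mathrm j\Phi(t)}$ for $u=\mathrm jt$. The denominator has simple zeros at $u=0$, at $u=\infty$ and at $u=\pm\mathrm jt_b$. The first two are cancelled by the numerator. So the right side has the form $\sum_bw'_bv/(v-v_b)$, with $v_b=v(\mathrm jt_b)$ and $\sum_bw'_b=1$.

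To find $w'_b$, observe that at $t=t_b$,
$$B_1(1-\Theta^2)=B_1-B_1^{-1}=\frac{-4\mathrm jt}{1+t^2},\qquad\frac d{dt}\big(1-B_1^2\Theta^2\big)=4\mathrm j\Phi'(t),$$
$$\frac d{dt}\log v(\mathrm jt)=\frac{-2t(1-\theta^2)}{(1+t^2)(\theta^2+t^2)}.$$
Comparing residues gives $w'_b=w_b$. This proves (23) and the first statement of the lemma.

*Step 2: a bound on $\Theta$.* Let $\varepsilon_0=1/(4\sqrt{1+S^2})$, suppose that $v(u)$ satisfies (11), and write $r=|u|$. Direct calculation gives
$$\frac{v(u)}{v(\mathrm jt)}-1=\frac{(1-\theta^2)(t^2+u^2)}{(1+t^2)(\theta^2-u^2)}.$$
Take $t=r$ and use $|r^2+u^2|=2r\operatorname{Re}u$. Then let $t\to\infty$. These two choices give
$$\varepsilon_0(1+r^2)|\theta^2-u^2|\le2r\operatorname{Re}u,\qquad\varepsilon_0|\theta^2-u^2|\le1.$$
The second inequality implies $\varepsilon_0(1+r^2)\le3/2$. Since $\theta^2+r^2\le|\theta^2-u^2|+2r\operatorname{Re}u$, we obtain
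$$\varepsilon_0(1+r^2)(\theta^2+r^2)\le5r\operatorname{Re}u.\tag{24}$$

If $r\le\theta$, choose $\tau=\theta$. Otherwise, choose the largest $\tau\in\mathcal T$ with $\tau\le r$, so that $\tau>\min\{r,1\}/2$. In both cases,
$$\tau(1+r^2)(\theta^2+r^2)\ge\frac{r(r+\tau)^2}8.$$
Together with (24), this yields
$$1-|B_\tau(u)|^2=\frac{4\tau\operatorname{Re}u}{|u+\tau|^2}\ge\frac{\varepsilon_0}{10}.$$
Hence $|\Theta|^2\le e^{-m\varepsilon_0/10}\le\eta/100$. Finally, (23) gives
$$|G-G_\infty|\le\frac{1+\theta}{1-\theta}\cdot\frac{2|\Theta|^2}{1-|\Theta|^2}\le\frac\eta{45}.\qquad∎$$
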